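# Conformal Segmentation Sets with Finite-Sample Coverage and Minimal Size in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Kluger, Bates and Wang (2026) build confidence sets of segmentation masks by finding a smallest set of model parameters that covers the calibration data and then discarding near-duplicate masks. Their guarantee is asymptotic and both steps are NP-hard, while their finite-sample variant splits the data and has no size guarantee. We obtain finite-sample coverage, minimal size and polynomial time together. Our algorithm learns weights on the parameters and rounds them separately for each query, letting near-duplicate masks pool their weight. It has coverage $1-\alpha$ at every sample size for IID data, without splitting. When the duplicate threshold $\eta$ is below the IoU target $\tau$, it returns no more masks than the smallest cover at a slightly reduced error rate. It also certifies IoU at least $\tau+\eta-1$, the value guaranteed for that cover after duplicate removal. For nested masks, a variant does this for every $\eta$. We prove lower bounds on the range of $\eta$ and on the reduction in error rate.

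## 1 INTRODUCTION

A segmentation model often has a tuning parameter for which no single value suits every query. Lu et al. (2026) therefore return several masks, generated by a smallest set $J$ of parameter values that succeeds on a $1-\alpha$ fraction of the calibration data. They remove duplicates and recalibrate an Intersection-over-Union (IoU) threshold $\tilde\theta$. Their main result, Theorem 2.1, states that some returned mask reaches IoU $\tilde\theta$ with limiting probability at least $1-\alpha$. It assumes IID data, fixed tie-breaking and strict feasibility of the population-optimal set.

Finding $J$ requires a search that is exponential in $|J|$. The finite-sample algorithm of Lu et al. avoids the search but gives up minimality, and they leave scalable approximations to future work. The obstacle is real: we show that no polynomial-time method that commits to one parameter set comes within a constant factor of the minimum, unless NP = RP.

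We avoid this obstacle by never choosing a parameter set. We learn fractional weights and round them only after seeing the masks of the test query. Suppose ten parameters of weight $1/10$ all give the correct mask. Independent sampling finds that mask with probability about $0.65$, whereas pooling the ten weights finds it with certainty.

Our main contribution is a finite-sample strengthening of the theorem of Lu et al. that also controls set size, IoU threshold and running time (Section 2). Specifically:

1. We prove coverage for every sample size under the IID assumption alone.
2. In polynomial time, we match the size of the smallest cover up to a vanishing margin in the error rate. This holds for arbitrary models when $\eta<\tau$, and for nested masks at every $\eta$. In the remaining cases we give an explicit approximation factor.
3. We prove computational and statistical lower bounds for these guarantees (Section 3).

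### 1.1 Related Work

**Conformal prediction.** Finite-sample selection from a finite family of predictors is well studied (Liang et al., 2024; Angelopoulos et al., 2025; Aldirawi et al., 2026). Applied to covers of size $s$ among $k$ parameters, these methods search $\binom ks$ candidates. Angelopoulos (2026) derives risk bounds from the stability of a given selection algorithm. Our calibration step is a standard union bound. What is new is a polynomial-size family of predictors that competes with all covers.

Polynomial-time size guarantees are known for balls (Gao et al., 2025) and subgraphs (Gollapudi et al., 2026). Gao et al. also bypass a hardness result by leaving the comparison class.

**Online learning.** Multiplicative weights over all $\binom ks$ lists attains the rate we obtain (Moran et al., 2023), in exponential time. Our update is a normalized form of Winnow (Littlestone, 1988). Scoring each point before learning from it follows Cesa-Bianchi et al. (2004).

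**Clustering.** The closest precursor of our rounding is Harris et al. (2018). They round fractional solutions in a fixed metric with an explicit list of clients, losing a factor of 3 in radius, or 2 if clients may be centers. Here the geometry changes with each image, and the clients are the exponentially many possible true masks.

We combine the heaviest-ball idea of Charikar et al. (2001) with dependent rounding (Deville and Tillé, 1998; Srinivasan, 2001). Lemma A.2 draws on core-set and closest-string techniques (Bădoiu et al., 2002; Li et al., 2002; Bury and Schwiegelshohn, 2017). The use of subdivided graphs for hardness follows Feder and Greene (1988).

## 2 METHOD

### 2.1 Setting

We work in the setting of Lu et al. (2026).

- A data point $z=(x,y)$ consists of an image with a query pixel, $x$, and a nonempty true mask $y$. Masks are subsets of the pixel set $[N]$.
- A fixed model $f$ and parameter values $t_1,\dots,t_k$ give the *model masks* $M_j(x)=f(x,t_j)$.
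- We write $\mathrm{IoU}(a,b)=|a\cap b|/|a\cup b|$, with $\mathrm{IoU}(\emptyset,\emptyset)=1$. The distance $1-\mathrm{IoU}$ is a metric (Levandowsky and Winter, 1971).
- The score of a set $C$ of masks is $\mathrm{sc}(y,C)=\max_{c\in C}\mathrm{IoU}(y,c)$, or $0$ if $C$ is empty.
- The user fixes a rational error rate $\alpha$, IoU target $\tau$ and duplicate threshold $\eta$ in $(0,1)$. Two masks are *duplicates* if their IoU exceeds $\eta$.

**Assumption 1.** The calibration points $Z_i=(X_i,Y_i)$, $i\in[n]$, and the test point $(X^{\rm test},Y^{\rm test})$ are IID from $\mathbb P$.

The good parameters for $z$ form the set $A(z)=\{j:\mathrm{IoU}(y,M_j(x))>\tau\}$. For nonempty $J\subseteq[k]$, put
$$\mu(J)=\mathbb P\big(J\cap A(Z_1)\neq\emptyset\big),\qquad \widehat{\rm err}(J)=\tfrac1n\#\{i:J\cap A(Z_i)=\emptyset\}.$$
Lu et al. minimize $|J|$ subject to $\widehat{\rm err}(J)\le\alpha$.

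We say that $C$ *matches* $z$ if it contains a duplicate of some $M_j(x)$ with $j\in A(z)$. This is the property that survives duplicate removal when $J$ meets $A(z)$. By the triangle inequality,
$$C\text{ matches }z\quad\Longrightarrow\quad \mathrm{sc}(y,C)>\theta_0:=\tau+\eta-1.\tag{1}$$
We take $\theta_0>0$, since a guarantee at a nonpositive threshold is trivial.

### 2.2 Duplicate Removal by Voting

Algorithm 1 turns parameter weights into masks. We write $w(S)=\sum_{j\in S}w_j$.

The algorithm may use a family $\mathcal N(x)$ of extra masks computed from the model masks. If $2\tau-1<\eta<\tau$, we use the family of Lemma A.2. Otherwise $\mathcal N(x)$ is empty, and the output consists of model masks, no two of which are duplicates.

> **Algorithm 1: $\mathrm{Vote}(x,w)$**
>
> **Input:** a query $x$ and positive weights $w_1,\dots,w_k$.
>
> **Output:** a random set of masks.
>
> 1. Set $U\gets[k]$.
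> 2. For $b=1,2,\dots$ until $U$ is empty:
>    - Choose the first $c_b\in\{M_j(x):j\in U\}\cup\mathcal N(x)$ that maximizes the weight of the group $G_b=\{j\in U:\mathrm{IoU}(c_b,M_j(x))>\eta\}$.
>    - Set $p_b\gets\min\{1,w(G_b)\}$ and $U\gets U\setminus G_b$.
> 3. Draw a set $B$ of groups by dependent rounding of $(p_b)$ (Lemma A.1), and return $\{c_b:b\in B\}$.

Let $\kappa(z)$ be the least number of masks from $\{M_j(x):j\in A(z)\}\cup\mathcal N(x)$ needed to supply a duplicate of every $M_j(x)$ with $j\in A(z)$. The algorithm never computes this number.

**Proposition 2.1.** *The set $\mathrm{Vote}(x,w)$ has at most $\lceil w([k])\rceil$ masks. For every $z=(x,y)$ with $A=A(z)\ne\emptyset$,*
$$\Pr\big(\mathrm{Vote}(x,w)\text{ does not match }z\big)\le\min\Big\{\big(1-w(A)/\kappa(z)\big)_+,\ e^{-w(A)}\Big\}.$$
*If $\eta<\tau$, then $\kappa(z)\le1$ for all $z$.*

### 2.3 Conformal Voting Algorithm

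**Learning the weights.** For $s\in[k]$, let $D_s=s\log(ek/s)$ and fix a rational $\lambda_s\in[\sqrt{D_s/n},\,2\sqrt{D_s/n}]$. Start from $w^{s,1}=(s/k,\dots,s/k)$. If $w^{s,i}(A(Z_i))<1$, form $w^{s,i+1}$ by multiplying the weights in $A(Z_i)$ by $1+\lambda_s$ and rescaling the total to $s$. Otherwise set $w^{s,i+1}=w^{s,i}$.

**Prediction rules.** Each rule $h$ has a *budget*, which bounds its number of masks, an empirical miscoverage $\widehat R_h(\theta)$, and a complexity $L_h$.

- The *voting rule* $h=(s,\rho)\in[k]^2$ draws $I$ uniformly from $[n]$ and returns $\mathrm{Vote}(x,\rho w^{s,I})$. Its budget is $\rho s$, and
$$\widehat R_h(\theta)=\frac1n\sum_{i=1}^n\Pr\Big(\mathrm{sc}\big(Y_i,\mathrm{Vote}(X_i,\rho w^{s,i})\big)<\theta\Big),\qquad L_h=\log(2k^2|\Theta|).$$
The probability is over the rounding only. Here $\Theta\subset[0,1]$ is a fixed finite grid of thresholds containing $0$ and $\theta_0$.
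- The *fixed rule* $h=J$ returns $\{M_j(x):j\in J\}$ with duplicates removed by a fixed procedure, as in Lu et al. Its budget is $|J|$. Its $\widehat R_h(\theta)$ is the fraction of calibration scores below $\theta$, and $L_h=\log\big(4k\binom k{|J|}\big)$.

In both cases let $\epsilon_h=(1+\sqrt{L_h})/\sqrt{2n}$.

> **Algorithm 2: Conformal prediction set by voting**
>
> **Input:** calibration data, $X^{\rm test}$, $\alpha,\tau,\eta,\Theta$, and an optional list $\mathcal J$ of parameter sets, which may depend on the calibration data.
>
> **Output:** a set $C(X^{\rm test})$ and a threshold $\tilde\theta$.
>
> 1. Compute the weights $w^{s,i}$.
> 2. For each voting rule and each fixed rule in $\mathcal J$, let $\tilde\theta_h$ be the largest $\theta\in\Theta$ with $\widehat R_h(\theta)+\epsilon_h\le\alpha$, or $0$ if there is none.
> 3. Among rules with $\tilde\theta_h\ge\theta_0$, select one of smallest budget. If there is none, select a rule with the largest $\tilde\theta_h$.
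> 4. Return the output of the selected rule on $X^{\rm test}$, together with its threshold.

**Conformal guarantee.** Define the margin
$$\gamma_n(s)=4\sqrt{\frac{s\log(ek/s)+\log|\Theta|}{n}}.$$
Our main result is proved in Section A.3.

**Theorem 2.1.** *For every model $f$ and every $n$, Algorithm 2 has the following properties.*

**(a) Coverage.** *Under Assumption 1,*
$$\mathbb P\Big(\mathrm{sc}\big(Y^{\rm test},C(X^{\rm test})\big)\ge\tilde\theta\Big)\ge1-\alpha .$$
*For each $u>0$, the coverage conditional on the calibration data is at least $1-\alpha-u$ with probability at least $1-e^{-2nu^2}$.*

**(b) Minimal size.** *Let $\eta<\tau$. On every calibration sample, every $J$ with $\widehat{\rm err}(J)\le\alpha-\gamma_n(|J|)$ satisfies*
$$|C(X^{\rm test})|\le|J|\qquad\text{and}\qquad\tilde\theta\ge\tau+\eta-1 .$$
*For $J\in\mathcal J$, this holds for every $\eta$.*

**(c) Any duplicate threshold.** *For every $\eta$, $J$ and $\rho\in[k]$, if*
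$$\widehat{\rm err}(J)+\frac{e^{-\rho}}n\,\#\{i:\kappa(Z_i)>\rho\}\le\alpha-\gamma_n(|J|),$$
*then $|C(X^{\rm test})|\le\rho|J|$ and $\tilde\theta\ge\tau+\eta-1$.*

**(d) Running time.** *For fixed $\tau,\eta$ and empty $\mathcal J$, the running time is polynomial in $n,k,N$ and $|\Theta|$, given the model masks.*

Part (b) compares the output with every cover, although the algorithm need not find any. Part (c) gives the factor $\max_i\kappa(Z_i)$. It also gives the factor $\lceil\log(1/\delta)\rceil$ at the price of an extra margin $\delta$.

**Comparison with the asymptotic guarantee.** Lu et al. assume that their smallest population cover $J^*$ has $\mu(J^*)>1-\alpha$, and show that their search returns $J^*$ in the limit. Under that assumption and for $\eta<\tau$, part (b) and Hoeffding's inequality give $|C|\le|J^*|$ and $\tilde\theta\ge\theta_0$, except with probability exponentially small in $n$.

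The proof of (a) also recovers their theorem for their unchanged algorithm. It gives a coverage error of $O(\sqrt{k/n})$, and it needs only $\mu([k])>1-\alpha$ in place of strict feasibility of $J^*$ (Section A.3).

**Threshold sweeps.** Thresholding a probability map produces nested masks. In that case the restriction on $\eta$ can be removed at the price of a larger margin.

**Theorem 2.2.** *Suppose $M_1(x)\subseteq\dots\subseteq M_k(x)$ for all $x$, and let $\omega=\lceil2\log\tau/\log\eta\rceil+1$. Then $\kappa(z)\le\omega$ for all $z$. Moreover, the voting rules can be replaced by rules that return model masks so that (a) and (d) remain true, and (b) holds for every $\eta$ with margin $\gamma_n(|J|)+2(k+1)^\omega/\sqrt n$.*

## 3 LOWER BOUNDS

Fix $\alpha$. Consider the requirement that, for all $f$, $\mathbb P$ and $J$ with $\mu(J)\ge1-\alpha+\gamma$,
$$\mathbb P\Big(|C|\le\rho|J|\ \text{ and }\ \mathrm{sc}(Y^{\rm test},C)\ge\theta\Big)\ge1-\alpha-\gamma.\tag{2}$$
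A possibly randomized method is *$\rho$-competitive at $\theta$* if it runs in polynomial time and satisfies (2) once $n$ exceeds a polynomial in $k,N,1/\gamma$. It is *$\rho$-competitive for matching* if this holds with the score condition replaced by a match.

For $\eta<\tau$, Theorem 2.1 and Hoeffding's inequality give (2) with $\rho=1$ and $\theta=\theta_0$ whenever
$$\gamma\ge\gamma_n(|J|)+\sqrt{\log(n)/(2n)}.\tag{3}$$
The same holds for matching if we take $\Theta=\{0,\theta_0\}$ and let $\widehat R_h(\theta_0)$ count failures to match. Indeed, the proof of (a) for voting rules applies to any loss in $[0,1]$, and the proof of (b) bounds exactly this loss.

### 3.1 Computation

**Theorem 3.1.** *Assume NP $\ne$ RP.*

**(a)** *A method that chooses a parameter set from the calibration data and returns its masks with duplicates removed is not $\rho$-competitive at any $\theta>0$, for any constant $\rho$.*

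**(b)** *Let $r=1-\tau<1/3$. The existence of a $1$-competitive method is as follows.*

| Masks allowed | Criterion | Exists if | Does not exist if |
|---|---|---|---|
| model masks | matching | $\eta\le2\tau-1$ | $\eta>2\tau-1$ |
| any masks | matching | $\eta<\tau$ | $\eta>\tau$ |
| model masks | IoU $\ge\theta$ | $\theta\le1-3r$ | $\theta>1-\frac{3r}{1+r}$ |
| any masks | IoU $\ge\theta$ | $\theta<1-2r$ | $\theta>1-\frac{2r}{1+2r}$ |

**(c)** *For each $\tau$ and integer $q\ge3$, there is $\theta\in(0,\tau)$ at which no method returning model masks is $\rho$-competitive with $\rho<q-1$. This holds even when $\kappa(z)\le q$ almost surely.*

Thus the ranges of $\eta$ are exact for matching, apart from the point $\eta=\tau$. The IoU thresholds are optimal to first order in $1-\tau$. For model masks and $\eta$ near $1$, the factor $\max_i\kappa(Z_i)$ cannot be lowered by more than one.

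### 3.2 Sample Size

**Theorem 3.2.** *Let $\alpha\le1/3$, $\theta>1/2$, $k\ge2s$ and $\ell=\lfloor\log_2(k/s)\rfloor$. No method, whatever its running time, satisfies (2) with $\rho=1$, $|J|=s$ and*
$$\gamma=\min\Big\{\frac\alpha8,\ \frac1{14}\sqrt{\frac{\alpha s\ell}{n}}\Big\}.$$

For fixed $\alpha$, the margin (3) therefore has the optimal order when $\log(n|\Theta|)\lesssim s\log(k/s)\lesssim n$.

## 4 DISCUSSION

Choosing a cover and then removing duplicates cannot approach the minimal size efficiently. Performing the two steps together, query by query, can do so while retaining finite-sample coverage.

The results have limitations. The output is randomized and needs all $k$ model masks at test time. Our benchmark is $|J|$, the quantity Lu et al. minimize; their set can be smaller than $|J|$ after duplicate removal. The extra masks of Lemma A.2 and the rules of Theorem 2.2 involve polynomials of high degree, so only plain voting is likely to be practical. The experiments of Lu et al. use $\eta=0.9>\tau$, where our polynomial-time guarantees are Theorem 2.1(c) and, for nested masks, Theorem 2.2. We report no experiments, and the gaps in the last two rows of the table remain open.

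# Supplementary Material

## A Proofs of the Guarantees

### A.1 Helpful Lemmas

The first lemma is the rounding scheme of Deville and Tillé (1998) and Srinivasan (2001).

**Lemma A.1.** *Given finitely many $p_b\in[0,1]$, one can draw a set $B$ with $|B|\le\lceil\sum_bp_b\rceil$ such that, for all $S$,*
$$\Pr(B\cap S=\emptyset)\le\prod_{b\in S}(1-p_b).$$
*Both the draw and the exact value of this probability are computable in polynomial time.*

*Proof.* While there are two fractional coordinates, take the first two, with values $a,a'$. If $a+a'\le1$, replace them by $(a+a',0)$ or $(0,a+a')$. Otherwise replace them by $(1,a+a'-1)$ or $(a+a'-1,1)$. Choose between the two options with the probabilities that preserve both means. If one fractional coordinate remains, round it to $0$ or $1$, again preserving its mean. Let $B$ be the set of ones.

The sum is constant until the last step, which gives the size bound. Each paired step preserves means and replaces $(1-a)(1-a')$ by $(1-a-a')_+$, which is no larger. Hence $\prod_{b\in S}(1-p_b)$ is a supermartingale. Its final value is $\mathbf 1\{B\cap S=\emptyset\}$, which gives the probability bound.

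At any time, at most one processed coordinate is fractional, and its value is nonrandom. The exact probability therefore follows from a four-state recursion. The state records whether that coordinate lies in $S$ and whether some coordinate in $S$ equals one. ∎

**Lemma A.2.** *Fix $0<\eta<\tau$. From $M_1,\dots,M_k\subseteq[N]$ one can compute, deterministically and in time polynomial in $k$ and $N$, a family $\mathcal N$ with the following property. For every nonempty $y$, some $c\in\mathcal N$ is a duplicate of all $M_j$ with $\mathrm{IoU}(y,M_j)>\tau$.*

*Proof.* Put $\delta=(\tau-\eta)/5$, $T=\lceil1/(\delta^2\tau)\rceil$ and $m_0=T^2\log(k+1)$. Fix $y$, let $m=|y|$, and let $A$ be its set of good indices. Then $|M_j|<m/\tau$ for $j\in A$. It suffices to find $c$ with
$$|c|\le(1+\delta)m,\qquad|c\cap M_j|\ge|y\cap M_j|-2\delta m\quad(j\in A).\tag{4}$$
Indeed, (4) gives $|c\cup M_j|\le|y\cup M_j|+3\delta m$. Since $m\le|y\cup M_j|$,
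$$\mathrm{IoU}(c,M_j)>\frac{\tau-2\delta}{1+3\delta}\ge\tau-5\delta=\eta.$$

*Case $m<m_0$.* Start with $V=\emptyset$. While some $j\in A$ has $|(y\cap M_j)\setminus V|>\delta m$, add $M_j$ to $V$. There are at most $1/\delta\le T$ steps, and then $c=y\cap V$ satisfies (4). Also $|V|\le Tm_0/\tau=O(\log(k+1))$.

We therefore place in $\mathcal N$ all subsets of each union of at most $T$ model masks that has at most $Tm_0/\tau$ pixels. There are polynomially many.

*Case $m\ge m_0$.* Let $\Pi$ be Euclidean projection onto $\{g\in[0,1]^N:\sum_pg_p\le m\}$. This convex set contains $\mathbf 1_y$. The projection has the form $\Pi(g)_p=\min\{1,(g_p-\nu)_+\}$ for some $\nu\ge0$. It is thus efficiently computable and creates no new nonzero coordinate.

Start with $g=0$. While some $j\in A$ has $\langle\mathbf 1_y-g,\mathbf 1_{M_j}\rangle>\delta m$, replace $g$ by $\Pi(g+\delta\tau\mathbf 1_{M_j})$. The quantity $\|\mathbf 1_y-g\|^2$ starts at $m$, and each step lowers it by at least
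$$2\delta^2\tau m-\delta^2\tau^2|M_j|\ge\delta^2\tau m.$$
So there are at most $T$ steps. The final $g$ has at most $Tm/\tau$ nonzero coordinates, and $\langle g,\mathbf 1_{M_j}\rangle\ge|y\cap M_j|-\delta m$ for $j\in A$.

Include each pixel $p$ in $c$ independently with probability $g_p$. Consider the $k+1$ events
$$|c|>\textstyle\sum_pg_p+\delta m,\qquad|c\cap M_j|<\langle g,\mathbf 1_{M_j}\rangle-\delta m\quad(j\in[k]).$$
By Hoeffding's inequality, each has probability at most
$$e^{-2\delta^2\tau m/T}\le e^{-2m/T^2}\le(k+1)^{-2}.$$
Their probabilities thus sum to less than one. Decide the pixels one at a time without increasing the sum of the conditional probabilities. Each conditional probability is a tail of a sum of independent Bernoulli variables and is computable by dynamic programming. The resulting $c$ avoids all the events, so it satisfies (4).

This $c$ depends on $y$ only through $m$ and the sequence of at most $T$ indices used to build $g$. We run the construction for all $m\le N$ and all such sequences, adding at most $N(k+1)^T$ masks to $\mathcal N$. ∎

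**Lemma A.3.** *Let $v_i=w^{s,i}(A(Z_i))$. For every data sequence and every $J$ of size $s$,*
$$\frac1n\sum_{i=1}^n(1-v_i)_+\le\widehat{\rm err}(J)+2\sqrt{D_s/n}.$$

*Proof.* Write $\lambda=\lambda_s$, $\chi_i=\mathbf 1\{J\cap A(Z_i)\ne\emptyset\}$ and $\Phi_i=\sum_{j\in J}\log w_j^{s,i}$. Then $\Phi_1\ge-D_s$, and $\Phi_{n+1}\le0$ by the AM–GM inequality. If $v_i<1$, then
$$\begin{aligned}\Phi_{i+1}-\Phi_i&=|J\cap A(Z_i)|\log(1+\lambda)-s\log(1+\lambda v_i/s)\\&\ge\chi_i(\lambda-\lambda^2/2)-\lambda v_i\\&\ge\lambda(1-v_i)_+-\lambda(1-\chi_i)-\lambda^2/2.\end{aligned}$$
If $v_i\ge1$, the increment is zero and the last bound still holds. Summing and dividing by $\lambda n$ gives the claim, because $D_s/(\lambda n)+\lambda/2\le2\sqrt{D_s/n}$. ∎

Let $R_h(\theta)$ be the probability, given the calibration data, that rule $h$ has test score below $\theta$. Define
$$W=\max_h\sup_\theta\Big\{R_h(\theta)-\widehat R_h(\theta)-\sqrt{L_h/(2n)}\Big\}.$$
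The maximum is over all voting rules, with $\theta\in\Theta$, and all $2^k-1$ fixed rules, with $\theta\in[0,1]$.

**Lemma A.4.** *Under Assumption 1, $\mathbb P(W>u)\le e^{-2nu^2}$ for $u\ge0$, and $\mathbb EW_+\le1/\sqrt{2n}$.*

*Proof.* Fix a voting rule and $\theta\in\Theta$, and let $\xi_i\in[0,1]$ be the $i$th summand of $\widehat R_h(\theta)$. The weights $w^{s,i}$ depend only on $Z_1,\dots,Z_{i-1}$, so
$$R_h(\theta)=\frac1n\sum_{i=1}^n\mathbb E[\xi_i\mid Z_1,\dots,Z_{i-1}].$$
The Azuma–Hoeffding inequality gives $\mathbb P(R_h(\theta)-\widehat R_h(\theta)>t)\le e^{-2nt^2}$.

For a fixed rule the scores are IID. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $\mathbb P(\sup_\theta|R_h(\theta)-\widehat R_h(\theta)|>t)\le2e^{-2nt^2}$.

Take $t=\sqrt{L_h/(2n)}+u$, so that $2nt^2\ge L_h+2nu^2$. A union bound yields
$$\mathbb P(W>u)\le e^{-2nu^2}\bigg(\frac{k^2|\Theta|}{2k^2|\Theta|}+\sum_{s=1}^k\frac{2\binom ks}{4k\binom ks}\bigg)=e^{-2nu^2}.$$
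Integrating gives $\mathbb EW_+\le\sqrt{\pi/(8n)}\le1/\sqrt{2n}$. ∎

### A.2 Proof of Proposition 2.1

Every model mask is its own duplicate and the weights are positive. Hence each group is nonempty, and the groups partition $[k]$. The size bound follows from Lemma A.1.

Let $S$ index the groups that meet $A$. Selecting any $b\in S$ gives a match, so the failure probability is at most $\prod_{b\in S}(1-w(G_b))_+$. These groups cover $A$, so the product is at most $e^{-w(A)}$.

Now let $b=\min S$. When $c_b$ is chosen, we still have $A\subseteq U$. All masks in the definition of $\kappa(z)$ are therefore available, and one of them would collect weight at least $w(A)/\kappa(z)$. By maximality, $w(G_b)\ge w(A)/\kappa(z)$. This gives the other bound.

If $\eta\le2\tau-1$, any two good masks are duplicates by the triangle inequality, so $\kappa(z)\le1$. If $2\tau-1<\eta<\tau$, Lemma A.2 gives the same conclusion. ∎

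### A.3 Proof of Theorem 2.1

**(a)** If $\alpha<1/\sqrt{2n}$, then $\tilde\theta=0$ and coverage is one. Otherwise the selected rule $h$ satisfies
$$R_h(\tilde\theta)\le\alpha-1/\sqrt{2n}+W_+.$$
For $\tilde\theta>0$ this follows from step 2 of Algorithm 2. For $\tilde\theta=0$ the left side vanishes. Both claims now follow from Lemma A.4.

**(c)** Let $s=|J|$ and $D'=D_s+\log|\Theta|\ge1$. We have $\log k\le D_s$, $\log\binom ks\le D_s$ and $|\Theta|\ge2$. Thus $L_h\le2D'$ for every voting rule and for the fixed rule $J$. For these rules,
$$\epsilon_h\le(1+2^{-1/2})\sqrt{D'/n}<\gamma_n(s)/2.\tag{5}$$

We claim that $\mathrm{Vote}(X_i,\rho w^{s,i})$ fails to match $Z_i$ with probability at most
$$(1-v_i)_++e^{-\rho}\mathbf 1\{\kappa(Z_i)>\rho\}.$$
If $A(Z_i)$ is empty, this is trivial. If $1\le\kappa(Z_i)\le\rho$, it follows from the first bound of Proposition 2.1. Otherwise it follows from the second, since convexity gives $e^{-\rho v}\le(1-v)_++e^{-\rho}$ for $v\ge0$.

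By (1) and Lemma A.3, the rule $h=(s,\rho)$ therefore satisfies
$$\widehat R_h(\theta_0)\le\widehat{\rm err}(J)+\frac{e^{-\rho}}n\#\{i:\kappa(Z_i)>\rho\}+\frac{\gamma_n(s)}2.$$
Together with (5) and the hypothesis, this gives $\tilde\theta_h\ge\theta_0$. Step 3 then selects a rule with budget at most $\rho s$ and threshold at least $\theta_0$.

**(b)** For $\eta<\tau$, apply (c) with $\rho=1$, using $\kappa\le1$. For $J\in\mathcal J$, (1) gives $\widehat R_J(\theta_0)\le\widehat{\rm err}(J)$. By (5), the fixed rule $J$ is then eligible in step 3.

**(d)** The algorithm makes $O(nk^2)$ calls to Algorithm 1. Each call and its failure probabilities take polynomial time by Lemmas A.1 and A.2. The weights are proportional to powers $(1+\lambda_s)^a$ with integers $0\le a\le n$, so they are rationals of polynomial length. The slack in (5) allows each $\epsilon_h$ to be rounded up to a rational. ∎

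**The algorithm of Lu et al.** Let $E$ be the event that their algorithm finds a cover $\hat J$. On $E$, their threshold $\tilde\theta$ is the empirical $\alpha$-quantile of the scores, so $\widehat R_{\hat J}(\tilde\theta)\le\alpha$. Lemma A.4 gives
$$\mathbb P(E\text{ and test score}<\tilde\theta)\le\alpha+\max_J\epsilon_J=\alpha+O(\sqrt{k/n}).$$
If $\mu([k])>1-\alpha$, then $\mathbb P(E^c)$ is exponentially small by Hoeffding's inequality. Their assumptions imply this condition, so their theorem follows.

### A.4 Proof of Theorem 2.2

**Cells.** For an input $x$, group the indices $j$ by the value of $\lfloor\log_{1/\eta}|M_j(x)|\rfloor$, with empty masks in a group of their own. These *cells* are intervals of $[k]$. By nesting, masks in one cell are duplicates. A good mask has area in $(\tau|y|,|y|/\tau)$, so $A(z)$ lies within $\omega$ consecutive cells. In particular, $\kappa(z)\le\omega$.

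**A convex set for each input.** Fix $s$. Let $\mathcal S$ be the family of unions of at most $\omega$ intervals of $[k]$, so that $|\mathcal S|\le(k+1)^{2\omega}$. Let $\mathcal S(x)\subseteq\mathcal S$ consist of the unions of cells that lie within $\omega$ consecutive cells, including the empty union.

Let $\mathcal K(x)$ be the set of $g\in[0,1]^{\mathcal S}$ for which some random collection of at most $s$ cells meets each $S\in\mathcal S(x)$ with probability $g_S$. For $|J|=s$, define $g^J_S=\mathbf 1\{J\cap S\ne\emptyset\}$. Choosing the cells that meet $J$ shows that $g^J\in\mathcal K(x)$ for every $x$.

Collections of at most $s$ cells correspond to paths in a layered graph of polynomial size. Its nodes record the current cell, the number chosen so far and the last $\omega$ choices. The probability of meeting $S\in\mathcal S(x)$ is linear in the corresponding unit flow. Hence $\mathcal K(x)$ is convex, and projection onto it is a convex quadratic program of polynomial size. Such programs can be solved exactly in polynomial time (Kozlov et al., 1979).

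**The rule.** Given a state $g$ and an input $x$, project $g$ onto $\mathcal K(x)$. Sample a path by a random walk along the resulting flow, and return the first mask of each chosen cell. There are at most $s$ masks, and the failure probabilities are computable by a forward recursion on the graph.

Start at $g^1=0$. Let $\bar g^i$ be the projection of $g^i$ onto $\mathcal K(X_i)$, and let $S_i$ be the union of the cells that meet $A(Z_i)$. The prediction matches $Z_i$ with probability at least $\bar g^i_{S_i}$. To form $g^{i+1}$, round $\bar g^i$ down to multiples of $1/n$, which keeps bit lengths polynomial, and add $\lambda$ to coordinate $S_i$. Here $\lambda$ is a rational between $\sqrt{|\mathcal S|/n}$ and twice that value. At test time, use $g^I$ with $I$ uniform on $[n]$.

**Analysis.** Projection does not increase the distance to $g^J$, and rounding adds at most $2|\mathcal S|/n$ to its square. Hence
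$$\|g^{i+1}-g^J\|^2\le\|g^i-g^J\|^2+\frac{2|\mathcal S|}n+2\lambda\big(\bar g^i_{S_i}-g^J_{S_i}\big)+\lambda^2.$$
Sum over $i$, using $\|g^1-g^J\|^2\le|\mathcal S|$ and $A(Z_i)\subseteq S_i$. This gives
$$\frac1n\sum_i\big(1-\bar g^i_{S_i}\big)\le\widehat{\rm err}(J)+\frac{3|\mathcal S|}{2\lambda n}+\frac\lambda2\le\widehat{\rm err}(J)+\frac{2(k+1)^\omega}{\sqrt n}.$$
There are $k$ such rules, and $g^i$ depends only on $Z_1,\dots,Z_{i-1}$. So Lemma A.4 holds with the same $L_h$. Section A.3 then applies with the last display in place of Lemma A.3. ∎

## B Proofs of the Lower Bounds

In the constructions below, every comparison between an IoU value and a threshold has a constant gap. We may therefore replace each pixel by a block of constant size and add a common query pixel to every mask. Blocks also allow regions of rational size.

### B.1 Proof of Theorem 3.1

The existence claims in (b) follow from (3) and the remark after it. For the other claims we use two known results.

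- Minimum vertex cover is NP-hard on graphs obtained by subdividing every edge of a simple graph twice (Poljak, 1974).
- For $q\ge3$, it is NP-hard to approximate minimum vertex cover in $q$-uniform hypergraphs within any constant below $q-1$ (Dinur et al., 2005).

**The common reduction.** Each construction has $m$ target points $z_1,\dots,z_m$, one for each edge, and $A(z_e)$ is the vertex set of edge $e$. Let $s^*$ be the minimum vertex cover size. Put $\gamma=\min\{\alpha,1-\alpha\}/(6m)$ and $p=1-\alpha+\gamma$.

Let $\mathbb P$ draw a uniform target with probability $p$. Otherwise it draws one of $\lceil\rho k/\gamma\rceil$ decoys uniformly. Decoys use the input of $z_1$, and their true masks are disjoint from each other and from all other masks. A decoy cannot be matched and has IoU zero with model masks. When $\theta>1/2$, no mask reaches IoU $\theta$ on two decoys. In every case below, the decoys therefore contribute at most $\gamma$ to the probability in (2).

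Run a $\rho$-competitive method on simulated data and fix its random seed. Let $\beta$ be the probability that the event in (2), with $|J|=s^*$, fails on some target. Then
$$1-\alpha-\gamma\le p(1-\beta/m)+\gamma,$$
so $\beta\le3\gamma m/p\le1/2$. Thus, with probability at least $1/2$, the run succeeds on every target with at most $\rho s^*$ masks. In each case we extract from such a run a vertex cover whose existence is NP-hard to certify, which gives NP = RP.

**(a)** Take a $q$-uniform hypergraph on $[k]$ with $q>\rho+2$. Give each edge $e$ its own input and the true mask $y_0$. Parameter $j$ returns $y_0$ if $j\in e$, and otherwise a private mask disjoint from all others.

In a successful run, the chosen parameter set $\hat J$ is a vertex cover. Duplicate removal leaves at least $|\hat J|-q$ masks, so $|\hat J|\le\rho s^*+q$. This is a $(\rho+1)$-approximation unless $s^*<q$, and that case can be solved by enumeration.

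**(b)** Subdivide every edge of a simple graph twice. The resulting graph $H$ has no triangles. Create pixels $a_u,b_u$ for each original vertex, a pixel $c_e$ for each original edge, and a core of size $K$.

The model mask of an original vertex $u$ is the core together with $\{a_u,b_u\}$. The model mask of the new vertex next to $u$ on $e$ is the core together with $\{b_u,c_e\}$. There is a single input, and the true mask for an edge of $H$ is the union of the masks of its endpoints.

Outside the core, a true mask is $\{a_u,b_u,c_e\}$ or $\{b_u,c_e,b_v\}$, where $e=uv$. Two of its three pairs belong to its endpoints. The third pair belongs to no vertex and lies in no other true mask. With $r'=1/(K+3)$, the distances $1-\mathrm{IoU}$ are therefore:

| Pair | Distance |
|---|---|
| vertex and incident edge | $r'$ |
| vertex and non-incident edge | at least $3r'/(1+r')$ |
| two distinct vertices | at least $2r'$ |
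| two disjoint edges | at least $4r'/(1+2r')$ |

Choose a rational $K>0$ so that $r'$ is slightly below $r$. The good parameters for an edge are then exactly its endpoints. The four hardness conditions give, in order:

1. If $1-\eta<2r'$, a model mask is a duplicate of no other model mask.
2. If $1-\eta<r'$, any mask is a duplicate of at most one model mask.
3. If $1-\theta<3r'/(1+r')$, a model mask reaches IoU $\theta$ only on its incident edges.
4. If $1-\theta<2r'/(1+2r')$, then $\theta>1/2$, and the edges on which any one mask reaches IoU $\theta$ intersect pairwise. Since $H$ has no triangles, they share a vertex.

In each case a returned mask succeeds only on edges through one vertex, which can be found efficiently. A successful run with $\rho=1$ thus yields a minimum vertex cover of $H$.

**(c)** Choose an integer $K\ge0$ with
$$\frac K{K+q+1}<\tau<\frac{K+1}{K+q}.$$
Such a $K$ exists because the interval $\big(\frac{\tau q-1}{1-\tau},\frac{\tau(q+1)}{1-\tau}\big)$ has length greater than one and a positive right endpoint.

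Given a $q$-uniform hypergraph, use a single input and a core of size $K$. The model mask of vertex $u$ is the core together with $\{u\}$, and the true mask of edge $e$ is the core together with $e$. Their IoU is the right-hand fraction if $u\in e$, and the left-hand fraction otherwise. Thus $\kappa(z)\le|A(z)|\le q$. For $K/(K+q+1)<\theta<\tau$, a successful run yields a vertex cover of size at most $\rho s^*$. ∎

### B.2 Proof of Theorem 3.2

We use Assouad's method. Put $p=2\alpha+6\gamma<1$ and $\delta=8\gamma/p\le1/2$. Take inputs $0,1,\dots,\ell$ and pairwise disjoint masks $y_0$ and $y_{a,b}$, for $a\in[s]$ and $b=\pm1$.

Index the parameters by $(a,v)\in[s]\times\{\pm1\}^\ell$, repeating some to reach $k$. Parameter $(a,v)$ returns $y_0$ at input $0$ and $y_{a,v_x}$ at input $x\ge1$. For $\sigma\in\{\pm1\}^{s\times\ell}$, define
$$\mathbb P_\sigma(0,y_0)=1-p,\qquad\mathbb P_\sigma(x,y_{a,b})=\frac{p(1+b\sigma_{ax}\delta)}{2s\ell}\quad(x\ge1).$$
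The set $J=\{(a,\sigma_{a\cdot}):a\in[s]\}$ has size $s$, and $\mu(J)=1-p/2+p\delta/2=1-\alpha+\gamma$.

Fix a method. For $x\ge1$, let $F_x$ be the set of pairs $(a,b)$ with $\mathrm{sc}(y_{a,b},C(x))\ge\theta$ if $|C(x)|\le s$, and let $F_x$ be empty otherwise. Since $\theta>1/2$, we have $|F_x|\le s$. Put $\phi_{ax}=\sum_{b:(a,b)\in F_x}b\in[-1,1]$. Averaged over uniform $\sigma$, the probability in (2) is at most
$$1-\frac p2+\frac{p\delta}{2s\ell}\sum_{a,x}\mathbb E[\sigma_{ax}\phi_{ax}].$$

Each expectation is at most the total variation distance between two calibration laws that differ only in $\sigma_{ax}$. Their Kullback–Leibler divergence is
$$\frac{np\delta}{s\ell}\log\frac{1+\delta}{1-\delta}\le\frac{3np\delta^2}{s\ell}\le\frac{96n\gamma^2}{\alpha s\ell}<\frac12.$$
By Pinsker's inequality, each expectation is below $1/2$. The average probability is therefore below $1-p/2+p\delta/4=1-\alpha-\gamma$, so (2) fails for some $\sigma$. ∎
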